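\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Counting Stationary Points of a Strongly Pinned Manifold\\ in a Typical Sample as a Membrane Contact Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean number of stationary points of a $d$-dimensional elastic manifold with $N$ transverse components in a Gaussian environment is given by the mean modulus of a determinant. We decide when this mean describes a single sample. The disorder is smooth, isotropic and short-ranged, the pinning is sufficiently strong, and the confinement vanishes with the size $L$ of the periodic lattice, say as $L^{-2}$. If $d\le3$ and $N>2d/(4-d)$, the number of stationary points divided by its mean tends to one. The quenched complexity then equals the annealed one, and a uniformly chosen stationary point asymptotically obeys the Gaussian law predicted by dimensional reduction. For all other $d$ and $N$, the marginal cases included, the typical number is exponentially smaller than the mean. The same dichotomy holds for local minima. An example in $d=3$ shows that strong pinning cannot be dropped from the first statement.
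\end{abstract}

Glassy behaviour is commonly traced to an exponentially large number $\cN$ of stationary points in the energy landscape. Most of what is known about this number comes from the Kac--Rice formula. Let $\Psi$ be a smooth Gaussian field from an open subset of $\RR^p$ to $\RR^p$ with nondegenerate one-point distributions. Then its zeros are almost surely nondegenerate, and
\begin{equation}\label{KR}
\Big\langle\sum_{u:\,\Psi(u)=0}g(u)\Big\rangle=\int\av{g(u)\,|\det D\Psi(u)|\,\delta(\Psi(u))}du
\end{equation}
for any weight $g\ge0$, which may depend on fields jointly Gaussian with $\Psi$. If instead the target has dimension larger than $p$, there are almost surely no zeros. For both facts see \cite[Ch.~6]{AW}.

Formula (\ref{KR}) yields the growth rate of $\av{\cN}$, the \emph{annealed} complexity. The quantity relevant to a physical sample is the growth rate of the typical $\cN$, the \emph{quenched} complexity, and rare samples can make the two differ. Their equality was proved by Subag for the spherical pure $p$-spin model \cite{Subag}, and replica calculations address the question in other mean-field systems, see e.g.\ \cite{LLR}. Much less is known for systems extended in space.

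For elastic manifolds the counting problem was posed by Fyodorov \cite{F05}, following his solution of the zero-dimensional case \cite{F04}. He reduced $\av{\cN}$ to the mean modulus of the determinant of a random Schr\"odinger operator. That average was analysed for a line with one component by Fyodorov, Le Doussal, Rosso and Texier \cite{FLRT}, who left the quenched rates open. Its limit for many components was found by Fyodorov and Le Doussal \cite{FLD}, who asked whether the two complexities agree, and was established rigorously by Ben Arous, Bourgade and McKenna \cite{BBM}. Here we settle the question of their agreement at every finite $N$ and in every dimension, for strong pinning and vanishing confinement.

We use the lattice model of \cite{F05}. Let $\Lambda=(\ZZ/L\ZZ)^d$ with $L\ge3$. The energy of a configuration $u=(u_x)_{x\in\Lambda}$, $u_x\in\RR^N$, is
\begin{equation}\label{model}
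\cH(u)=\frac\mu2\sum_x|u_x|^2+\frac t2\sum_{\langle x,y\rangle}|u_x-u_y|^2+\sum_xV_x(u_x)=\frac12\,u\cdot Au+\sum_xV_x(u_x).
\end{equation}
The matrix $A$ has size $NL^d$ and symbol $\hat A(k)=\mu+t\varepsilon(k)$, where $\varepsilon(k)=2\sum_j(1-\cos k_j)$. The $V_x$ are independent centred Gaussian fields with $\av{V_x(r)V_x(r')}=R(r-r')$. Throughout, $R$ is smooth and radial, $R$ and each of its derivatives are $O(|r|^{-N-1})$, and the unit of energy is fixed by $-\nabla^2R(0)=I$. \emph{Strong pinning} means
\[
0<\mu\le t\le t_0,
\]
with $t_0=t_0(d,N,R)$ sufficiently small.

Two counts are treated together. When $\cN$ is the number of all stationary points, put $\omega(H)=|\det H|$. When $\cN$ is the number of local minima, put $\omega(H)=\det H\cdot\mathbf 1_{H>0}$. All statements apply to both. Write $F_x=\nabla V_x(u_x)$ and $W_x=\nabla^2V_x(u_x)$, and let $W=\bigoplus_xW_x$. For fixed $u$ these variables are independent and their laws do not depend on $u$. The stationarity condition is $F=-Au$, so (\ref{KR}) gives the formula of \cite{F05},
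\begin{equation}\label{mean}
\av{\cN}=\frac{Z}{\det A},\qquad Z=\av{\omega(A+W)}.
\end{equation}
Call a sequence $\mu=\mu_L$ \emph{admissible} if $\mu\to0$ and $\ln\mu=o(L^d)$. We shall see that for fixed $t\le t_0$ and admissible $\mu$ the annealed complexity exists and does not depend on the sequence:
\begin{equation}\label{Sigma}
\Sigma(t)=\lim_{L\to\infty}\frac{\ln\av{\cN}}{L^d}=N\ln\frac1t+\ln\omega_0-N\int_{[-\pi,\pi]^d}\ln\varepsilon(k)\frac{dk}{(2\pi)^d}+O(t),
\end{equation}
where $\omega_0=\av{\omega(W_x)}>0$.

Let $\PP$ be the law of the disorder. Define a law $\PP^*$ on pairs $(V,u)$ by $\av{g}^*=\av{\sum_ug(V,u)}/\av{\cN}$, the sum running over the points being counted. By (\ref{KR}) it has the following description.
\begin{itemize}
\item The vector $F=-Au$ is standard Gaussian.
\item The matrix $W$ is independent of $F$ and has density $\omega(A+W)/Z$ relative to its Gaussian law.
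\item Given $(F,W)$, the fields $V_x(u_x+\cdot)$ are independent copies of the original field conditioned to have gradient $F_x$ and Hessian $W_x$ at the origin.
\end{itemize}
In particular $u$ is Gaussian with covariance $A^{-2}$ under $\PP^*$, as was observed for the line in \cite{FLRT}. This is the law of the Larkin model, with roughness exponent $(4-d)/2$, which is also the prediction of dimensional reduction \cite{PS}. For a Borel set $E$, let $\cN(E)$ count only the points with $(u,W)\in E$, so that $\av{\cN(E)}=\PP^*(E)\av{\cN}$.

\begin{theorem}\label{T1}
Let $d\le3$ and $N>2d/(4-d)$, that is, $\alpha:=N(4-d)/2>d$. There are $t_0,C>0$, depending only on $d,N,R$, such that for $0<\mu\le t\le t_0$, every $L\ge3$ and every $E$,
\begin{equation}\label{main}
\av{\Big(\frac{\cN(E)}{\av{\cN}}-\PP^*(E)\Big)^2}\le\exp\big(CL^d\xi^{-\alpha}\big)-1+e^{-L^d},\qquad \xi=\min\big(L,\sqrt{t/\mu}\big).
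\end{equation}
Consequently, let $t\le t_0$ be fixed and let $\mu=o(L^{-2d/\alpha})$ be admissible, for example $\mu=t/L^2$. Then, in probability,
\begin{equation}\label{lln}
\frac{\cN}{\av{\cN}}\to1,\qquad\frac{\ln\cN}{L^d}\to\Sigma(t),\qquad\frac{\cN(E_L)}{\cN}-\PP^*(E_L)\to0
\end{equation}
for any deterministic sequence of sets $E_L$.
\end{theorem}

The theorem covers lines with any $N\ge1$, surfaces with $N\ge3$, and three-dimensional media with $N\ge7$. The last limit in (\ref{lln}) says that the stationary points of one typical sample, taken with equal weights, have Larkin statistics. The condition on $N$ is sharp, and the confinement does have to vanish.

\begin{theorem}\label{T2}
Fix $t\le t_0(d,N,R)$. Suppose either that $N(4-d)\le2d$ and $\mu$ is admissible, or that $d,N$ are arbitrary and $\mu\in(0,t]$ is fixed. Then there is $c>0$ such that for all large $L$
\begin{equation}\label{gap}
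\PP\big(\cN\ge e^{-cL^d}\av{\cN}\big)\le e^{-cL^d}.
\end{equation}
\end{theorem}

The first alternative includes all $d\ge4$ and the marginal cases $(d,N)=(2,2)$ and $(3,6)$. Finally, some restriction on $t$ is necessary in Theorem~\ref{T1}.

\begin{theorem}\label{T3}
Let $d=3$ and $R_b(r)=\frac12\big(e^{-|r|^2/2}+b^2e^{-|r|^2/2b^2}\big)$. For every $N$ there is $t_1>0$ such that for each $t\le t_1$ one can find $b\ge1$ for which (\ref{gap}) holds, for some $c>0$ and all large $L$, with $R=R_b$ and admissible $\mu$.
\end{theorem}

Thus for $d=3$, $N\ge7$ and $\mu=t/L^2$ there is a covariance for which the two complexities agree at all small $t$ and differ at a larger $t$.

The threshold has a simple origin. Under $\PP^*$ the manifold fluctuates like a membrane with bending rigidity. Two stationary points feel the same disorder only at sites where they are close, and two independent membranes which touch at $x$ touch again at $y$ with probability of order $|x-y|^{-\alpha}$. This is summable exactly when $\alpha>d$. The same power counting occurs in the physics of semiflexible manifolds \cite{BL}, and Theorem~\ref{T1} is an analogue of the weak disorder phase of directed polymers \cite{IS,Bol}, although here it is strong disorder that makes contacts rare.

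Two obstacles are specific to counting: the determinants are nonlocal, and the two-point Kac--Rice density is singular whenever the configurations meet at even one site. For the singularity we adapt an idea of Gass and Stecconi \cite{GS}, who compare a Gaussian field with a random polynomial and use B\'ezout's theorem. We make that comparison site by site, at a cost exponential only in the number of contacts. The proof of Theorem~\ref{T2} uses a quadratic test statistic modelled on the changes of measure in \cite{GLT,Lacoin}.

\bigskip
We begin with the determinants. Constants $C,c>0$ may change from line to line and, until stated otherwise, depend only on $d,N,R$. The spectral density of $V_x$ is continuous, hence positive on an open set. Any finite family of distinct partial derivatives of $V_x$ at distinct points is therefore nondegenerate. On the space of real symmetric $N\times N$ matrices, of dimension $n=N(N+1)/2$, we use the scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$ in which $W_x$ is a standard Gaussian vector.

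A determinant is a polynomial of degree at most $N$ in each diagonal block. Complex polynomials of degree at most $N$ in one block form a finite-dimensional space, on which $\av{|p(W_x)|}$ is a norm. Applying equivalence of norms one block at a time, we get for every such polynomial $p$ in the blocks $x\in S$
\begin{equation}\label{poly}
|p(M)|\le\av{|p(W)|}\prod_{x\in S}C(1+\|M_x\|)^N,\qquad\av{|p(W+iI)|}\le C^{|S|}\av{|p(W)|}.
\end{equation}
For the same reason $\av{|p|}$ changes by a factor at most $C^{|S|}$ if the blocks are given another fixed law with a density and finite moments.

For $U\subset\Lambda$ let $H_U$ denote the principal submatrix of $H$. For $\theta\in[\frac12,1]^\Lambda$ put $Z_\theta(U)=\av{\omega((A+\bigoplus_x\theta_xW_x)_U)}$, with $Z_\theta(\emptyset)=1$. We omit $\theta$ when $\theta\equiv1$.

\begin{lemma}\label{L1}
For $\mu\le t\le t_0$, all $\theta$, all $U$ and $x\notin U$,
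\[
\Big|\frac{Z_\theta(U\cup\{x\})}{Z_\theta(U)}-\theta_x^N\omega_0\Big|\le Ct.
\]
\end{lemma}

\begin{proof}
Let $H=(A+\bigoplus\theta_yW_y)_U$, and let $\av{\cdot}_U$ be the average weighted by $\omega(H)/Z_\theta(U)$. By the Schur complement formula the ratio equals
\[
\av{\omega(\theta_xW_x+a-K)}_U,\qquad a=\mu+2dt,\quad K=A_{xU}H^{-1}A_{Ux}.
\]
Let $G$ be the block of $H^{-1}$ on the neighbours of $x$ in $U$, and $P$ the projection on those sites. A minor of $K$ of order $j$ is $t^{2j}$ times a bounded combination of minors of $G$.

Consider all stationary points. The squares of the minors of $G$ sum to $\det(1+G^2)$, so each minor is at most $|\det(1+iG)|=|\det(H+iP)|/|\det H|$ in modulus. By (\ref{poly}) this has bounded weighted mean. Every minor of $K$ of positive order thus has mean modulus $O(t^2)$, and expanding the $N\times N$ determinant proves the claim.

For minima use induction on $|U|$. Let $H>0$ and let $y\in U$ be a neighbour of $x$. Then $G_{yy}=M^{-1}$ with $0<M\le\theta_yW_y+a$, so
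\[
\omega(H)\Tr G_{yy}=\omega(H_{U\setminus y})\det M\,\Tr M^{-1}\le C\omega(H_{U\setminus y})(1+\|W_y\|)^{N-1}.
\]
For small $t_0$ the induction hypothesis gives $Z_\theta(U)/Z_\theta(U\setminus y)\ge2^{-N-1}\omega_0$. Hence $\av{\|K\|}_U\le Ct^2$, with a constant that does not grow in the induction. Now $K\ge0$, and $\omega$ is the product of the positive parts of the eigenvalues. Weyl's inequality gives
\[
|\omega(\theta_xW_x+a-K)-\omega(\theta_xW_x)|\le C(1+\|W_x\|)^{N-1}(a+\|K\|),
\]
and averaging closes the induction.
\end{proof}

The lemma shows that $\ln Z=L^d(\ln\omega_0+O(t))$ and that
\begin{equation}\label{delete}
C^{-|S|}\le Z(\Lambda\setminus S)/Z\le C^{|S|}.
\end{equation}
Since $\|A\|_{\rm op}\le(4d+1)t$, it follows that $\av{\cN}\ge e^{L^d}$ for small $t_0$.

We can also prove (\ref{Sigma}). Deleting $O(L^d/l+lL^{d-1})$ sites leaves non-adjacent cubes of side $l$. Over these $Z$ factorises, and each factor is continuous at $\mu=0$. By (\ref{delete}), all limit points of $L^{-d}\ln Z$, along all admissible sequences, lie within $C/l$ of one another. As $l$ is arbitrary, the limit exists. Moreover $L^{-d}\ln\det A$ is a convergent Riemann sum, its zero mode being negligible by admissibility.

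Next we freeze the Hessians on a set $S$. Let $\partial S$ be the outer vertex boundary of $S$ and $T=S\cup\partial S$. Let $\tilde A$ be $A_T$ with its $\partial S\times\partial S$ block replaced by zero. Put
\[
\Omega(M)=\av{\omega(A+W)\mid W_x=M_x,\ x\in S}.
\]
The symbol $\av{\cdot}_B$ denotes an average over independent symmetric matrices $B_x$, uniform in the unit ball.

\begin{lemma}\label{L2}
For $\mu\le t\le t_0$,
\begin{align}
\Omega(M)&\le Z\prod_{x\in S}C(1+\|M_x\|)^N,\label{Oa}\\
\Omega(M)&\le C^{|S|}Z\,\big\langle|\det(\tilde A+M\oplus B_{\partial S})|\big\rangle_B.\label{Ob}
\end{align}
\end{lemma}

\begin{proof}
Let $H=A+W$ with $W_S=M$. For minima, Fischer's inequality gives
\[
\omega(H)\le\omega(H_S)\,\omega(H_{\Lambda\setminus S})\le\omega(H_{\Lambda\setminus S})\prod_{x\in S}|\det H_{xx}|.
\]
With (\ref{delete}) this proves (\ref{Oa}). It also proves (\ref{Ob}), because $\det H_S$ is the limit of $s^{-N|\partial S|}\det(\tilde A+M\oplus sI)$ as $s\to\infty$, to which (\ref{poly}) applies.

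For all stationary points, (\ref{Oa}) follows at once from (\ref{poly}). For real symmetric $K_1,K_2$, the Cauchy--Binet and Cauchy--Schwarz inequalities applied to $K_1+K_2=(K_1\ \,I)\binom{I}{K_2}$ give
\[
|\det(K_1+K_2)|\le|\det(K_1+i)|\,|\det(K_2+i)|.
\]
The sets $S$ and $O=\Lambda\setminus T$ are not adjacent. Hence $\det H=\det H_S\det H_O\det(K_1+K_2)$, where
\[
K_1=-A_{\partial S,S}H_S^{-1}A_{S,\partial S},\qquad K_2=H_{\partial S}-A_{\partial S,O}H_O^{-1}A_{O,\partial S}.
\]
With $P$ the projection on $\partial S$, we obtain
\[
|\det H|\le|\det(\tilde A+M\oplus iI)|\;|\det(H_{\Lambda\setminus S}+iP)|.
\]
This extends to singular $H_S,H_O$ by continuity. By (\ref{poly}) the first factor is at most $C^{|S|}$ times the average in (\ref{Ob}). By (\ref{poly}) and (\ref{delete}) the second has mean at most $C^{|S|}Z$.
\end{proof}

\bigskip
We turn to the second moment, starting with a single site. For $w\ne0$ let $p_w$ be the joint density of
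\[
(F,W,F',W')=(\nabla V(0),\nabla^2V(0),\nabla V(w),\nabla^2V(w)),
\]
and let $p_\infty$ be the product of the densities of $(F,W)$ and $(F',W')$. Divide $\RR^N$ into the cubes $Q_\nu=\nu+[-\frac12,\frac12)^N$, $\nu\in\ZZ^N$, and put $\rho(w)=(1+|\nu|)^{-N-1}$ on $Q_\nu$. This function is integrable. Set $q_w=p_w$ on $Q_0$ and $q_w=|p_w-p_\infty|$ elsewhere, so that
\begin{equation}\label{split}
p_w\le p_\infty+q_w.
\end{equation}
Finally let
\[
\sigma_w(D,M')=\int(1+\|M\|)^Nq_w(F,M,F+D,M')\,dF\,dM.
\]

\begin{lemma}\label{L3}
There is a Gaussian random cubic polynomial $\Phi$ on $\RR^N$ such that $(\nabla\Phi(w),\nabla^2\Phi(w))$ has a density $\varphi_w$ for $w\in Q_0\setminus\{0\}$, and
\[
\sigma_w(D,M')\le C\rho(w)\,e^{-c|D|^2}\times
\begin{cases}\varphi_w(D,M'),&w\in Q_0\setminus\{0\},\\ e^{-c\|M'\|^2},&w\notin Q_0.\end{cases}
\]
\end{lemma}

\begin{proof}
For $|w|\ge\frac12$ the covariance matrices of $p_w$ and $p_\infty$ have eigenvalues in $[c,C]$ and differ by $O(|w|^{-N-1})$. Differentiating the Gaussian density along the segment between them gives $|p_w-p_\infty|\le C\rho(w)e^{-c|\cdot|^2}$. This proves the second case.

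For $w\in Q_0\setminus\{0\}$ write $e=w/|w|$, and replace $D=F'-F$ by
\[
Y=\frac{D-W'w}{|w|^2}=-\int_0^1s\,\partial_e^2\nabla V(sw)\,ds.
\]
The covariance of $(W',Y)$ is continuous in $(|w|,e)$ up to $|w|=0$, where the pair becomes $(\nabla^2V(0),-\frac12\partial_e^2\nabla V(0))$. It is nondegenerate everywhere, hence uniformly so by compactness. Gaussian regression gives $\av{(1+\|W\|)^N\mid W',Y}\le C(1+\|W'\|+|Y|)^N$, and also $|D|\le C(\|W'\|+|Y|)$. In the variables $(W',Y)$ the density $\sigma_w$ is therefore at most
\[
Ce^{-c|D|^2}\exp\big(-c\|W'\|^2-c|Y|^2\big).
\]

Take $\Phi(w)=\lambda(\frac12G_2[w,w]+\frac13G_3[w,w,w])$, where $G_2,G_3$ are independent standard Gaussian symmetric tensors. For $\Phi$ the corresponding pair $(W',Y)$ is $\lambda(G_2+2G_3[w],-G_3[e,e])$. Its covariance has eigenvalues in $[c\lambda^2,C\lambda^2]$. For large fixed $\lambda$ its density thus dominates a constant multiple of the last exponential above. The change of variable from $Y$ to $D$ is the same for $V$ and $\Phi$, which proves the first case.
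\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
First, two distinct stationary points $u,u'$ almost surely differ at every site. Indeed, suppose that $w=u'-u$ is nonzero exactly on $U$, with $\emptyset\ne U\ne\Lambda$. At a site $x\in\partial U$ the two stationarity conditions give $(Aw)_x=0$, a nontrivial linear constraint on $w_U$. So $(u,w)$ ranges over an open part of a linear space of dimension less than $N(L^d+|U|)$. It must be a zero of $(\nabla\cH(u),\nabla_U\cH(u+w))$, a nondegenerate Gaussian field with $N(L^d+|U|)$ components. Almost surely there is no such zero.

We may therefore count ordered pairs of distinct points by (\ref{KR}) on the set where all $w_x\ne0$. Insert (\ref{split}) at each site and expand, calling $S$ the set of sites at which $q$ is chosen. The term $S=\emptyset$ is $\av{\cN(E)}^2$. In the other terms we drop the restriction to $E$ and change variables from $(u,u')$ to $(F,w)=(-Au,u'-u)$. After using (\ref{Oa}) for the first determinant we obtain
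\begin{equation}\label{var}
\Var\cN(E)\le\av{\cN}+\av{\cN}\sum_{S\ne\emptyset}C^{|S|}I(S),
\end{equation}
where, with $\gamma$ the centred Gaussian density of covariance $2I$ on $\RR^N$,
\[
I(S)=\int dw\prod_{x\notin S}\gamma((Aw)_x)\int dM\;\Omega(M)\prod_{x\in S}\sigma_{w_x}(-(Aw)_x,M_x).
\]

\emph{Removing the singularity.} Fix $w$ outside $T$, and restrict $w_T$ to a cube $Q=\prod_{x\in T}Q_{\nu_x}$. Let $S_0=\{x\in S:\nu_x=0\}$ and
\[
\Gamma(w)=\prod_{x\in S}e^{-c|(Aw)_x|^2}\prod_{x\notin S}\gamma((Aw)_x).
\]
Apply (\ref{Ob}) and Lemma~\ref{L3}. At the sites of $S\setminus S_0$, equivalence of norms lets us replace the Gaussian integral over $M_x$ by an average over $B_x$. The integral over $Q$ is then at most
\begin{equation}\label{cube}
C^{|S|}Z\;\sup_Q\Gamma\;\prod_{x\in S}\rho(\nu_x)\;\av{\mathcal I}_B,
\end{equation}
where
\[
\mathcal I=\int_Qdw_T\int dM_{S_0}\,|\det(\tilde A+M_{S_0}\oplus B_{T\setminus S_0})|\prod_{x\in S_0}\varphi_{w_x}(-(Aw)_x,M_x).
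\]
This is itself a Kac--Rice integral. Fix $B$, take independent copies $\Phi_x$ of $\Phi$ and independent standard Gaussian vectors $h_x$, and define
\[
\Psi_x(w_T)=\begin{cases}(Aw)_x+\nabla\Phi_x(w_x),&x\in S_0,\\ (\tilde A(w_T-\nu))_x+B_x(w_x-\nu_x)+h_x,&x\in T\setminus S_0.\end{cases}
\]
For $x\in S_0$ we have $(Aw)_x=(\tilde Aw_T)_x$. The Jacobian matrix of $\Psi$ is thus the matrix appearing in $\mathcal I$, with $M_x=\nabla^2\Phi_x(w_x)$. For $x\in T\setminus S_0$ the density of $\Psi_x$ at zero is at least $c$ throughout $Q$.

By (\ref{KR}), applied to the interior of $Q$ away from the subspaces $w_x=0$, $x\in S_0$, the number $c^{|T|}\mathcal I$ is at most the mean number of nondegenerate zeros of $\Psi$. These solve $N|T|$ polynomial equations of degree at most two. By B\'ezout's theorem there are at most $2^{N|T|}$ of them. Hence
\[
\mathcal I\le C^{|S|}.
\]

As $w_T$ varies in $Q$, the vector $(Aw)_x$ changes by a bounded amount if $x\in T\cup\partial T$, and does not change otherwise. Since $Q$ has unit volume,
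\[
\sup_Q\Gamma\le C^{|S|}\int_Q\prod_x\gamma_x((Aw)_x)\,dw_T.
\]
Here $\gamma_x$ is a fixed, sufficiently wide centred Gaussian density for $x\in T\cup\partial T$, and $\gamma_x=\gamma$ elsewhere. No constant has been lost at the remaining sites. Sum (\ref{cube}) over the cubes and integrate over $w$ outside $T$. The function $\det A\prod_x\gamma_x((Aw)_x)$ is a Gaussian probability density with covariance at least $A^{-2}$. Bounding its marginal on $S$ by its maximum, and using $\int\rho<\infty$, we find
\begin{equation}\label{contact}
I(S)\le C^{|S|}\av{\cN}\,\det\big((A^{-2})_S\big)^{-1/2}.
\end{equation}
What remains is the contact problem for a Gaussian membrane.

\emph{Summing over contacts.} Let $\phi$ be one scalar component of the field of covariance $A^{-2}$. Order the points of $S$. For $x\in S$ let $l_x\ge1$ be the minimum of $\xi$ and the distance from $x$ to its predecessors, with $l_x=\xi$ for the first point.

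Take a smooth bump $f$ on scale $l_x$, with $f_x=1$, vanishing at distances at least $l_x/2$ from $x$. Since $\mu\le t\,l_x^{-2}$, we have $|Af|^2\le Ct^2l_x^{d-4}$. For any coefficients $c_y$ on the predecessors of $x$,
\[
1=\Big(\delta_x-\sum_yc_y\delta_y\Big)\cdot f\le|Af|\;\Var\Big(\phi_x-\sum_yc_y\phi_y\Big)^{1/2}.
\]
So the variance of $\phi_x$ given its predecessors is at least $ct^{-2}l_x^{4-d}$. The determinant in (\ref{contact}) is the product of the $N$-th powers of these variances. Therefore
\[
\frac{C^{|S|}I(S)}{\av{\cN}}\le\prod_{x\in S}\epsilon\,l_x^{-\alpha},\qquad\epsilon=Ct^N.
\]

Use $l_x^{-\alpha}\le\xi^{-\alpha}+|x-y|^{-\alpha}$, with $y$ a nearest predecessor, and expand the product. Each term corresponds to a distinct rooted forest with vertex set $S$, weighted by $\epsilon$ per vertex, $\xi^{-\alpha}$ per root and $|x-y|^{-\alpha}$ per edge.

Let $\tau_j$ be the total weight of trees of depth at most $j$ with a given root, the factor $\xi^{-\alpha}$ omitted. Because $\alpha>d$, the sum $\sum_{y\ne x}|x-y|^{-\alpha}$ is bounded by a constant $C_1$ independent of $L$. Then $\tau_0=\epsilon$ and
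\[
\tau_{j+1}\le\epsilon\prod_{y\ne x}\big(1+|x-y|^{-\alpha}\tau_j\big)\le\epsilon\,e^{C_1\tau_j}.
\]
If $t_0$ is so small that $eC_1\epsilon\le1$, induction gives $\tau_j\le e\epsilon$ for all $j$. The nonempty forests thus have total weight at most $(1+e\epsilon\xi^{-\alpha})^{L^d}-1$. Together with (\ref{var}) and $\av{\cN}\ge e^{L^d}$ this proves (\ref{main}). The limits (\ref{lln}) follow from (\ref{main}) and (\ref{Sigma}).
\end{proof}

\bigskip
In the rest of the paper we show how the mean can fail to be typical. Under $\PP^*$ a stationary point has been planted in the potential, and the plan is to detect it. Say that an event is \emph{overwhelming} if its complement has probability at most $e^{-c'L^d}$ for large $L$, where $c'>0$ may depend on everything except $L$. If $\cE$ depends on $V$ alone, then $\av{\cN\mathbf 1_{\cE^c}}=\av{\cN}\PP^*(\cE^c)$, and Markov's inequality gives
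\begin{equation}\label{test}
\PP\big(\cN\ge e^{-cL^d}\av{\cN}\big)\le\PP(\cE)+e^{cL^d}\PP^*(\cE^c).
\end{equation}
For (\ref{gap}) it suffices that $\cE$ be overwhelming under $\PP^*$ and $\cE^c$ be overwhelming under $\PP$.

The position of the planted manifold is unknown, so we first locate it roughly. Let $\ell$ be a large length, fixed as $L\to\infty$. Define
\[
s(r)=\big(r^d\ln(e\ell/r)\big)^{1/N},\qquad1\le r\le\ell.
\]
This function is increasing and at least $1$. Until the end of the proof of Theorem~\ref{T2}, lattice distances are measured in the maximum norm. Constants may now depend on $t$, and on $\mu$ if it is fixed, but not on $\ell$.

\begin{lemma}\label{L4}
Under the hypotheses of Theorem~\ref{T2} there are, for large $L$, a deterministic set $\cV$ of at most $\exp(C(L/\ell)^d)$ configurations and a map $u\mapsto v$ with the following property. With overwhelming $\PP^*$-probability, $v\in\cV$ and $\tilde u=u-v$ satisfies
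\begin{equation}\label{tube}
\sum_x|\tilde u_x|^2\le CL^ds(\ell)^2,\qquad\sum_x|\tilde u_{x+z}-\tilde u_x|^2\le CL^ds(|z|)^2\quad(1\le|z|\le\ell).
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\mu$ take $v=0$ and use $|u|\le|F|/\mu$.

For admissible $\mu$ use the unitary Fourier transform, in which $\hat u(k)=-\hat F(k)/\hat A(k)$. For $|k|\le1/\ell$, define $\hat v(k)$ by rounding the real and imaginary parts of each component of $\hat u(k)$ towards zero to a multiple $j\ell^2$ of $\ell^2$. Put $\hat v(k)=0$ otherwise. Then $v$ is real and is described by $m_0\le C(L/\ell)^d$ integers $j$. They obey
\[
\sum\ln(1+|j|)\le C\sum_{|k|\le1/\ell}\Big[|\hat F(k)|+\ln\Big(1+\frac1{\ell^2\hat A(k)}\Big)\Big]\le C(L/\ell)^d
\]
with overwhelming probability. Here we used $\hat A(k)\ge c|k|^2$, the integrability of the logarithm, and $\ln\mu=o(L^d)$. The number of integer vectors with $\sum\ln(1+|j|)\le y$ is at most $e^{2y}\big(\sum_{j\in\ZZ}(1+|j|)^{-2}\big)^{m_0}$. This defines $\cV$ and bounds its size.

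By Parseval's identity each sum in (\ref{tube}) equals $\sum_kf(k)|\hat u(k)-\hat v(k)|^2$, with $f=1$ or $f=|e^{ik\cdot z}-1|^2$. The low modes satisfy $|\hat u-\hat v|\le C\ell^2$. The high modes give a sum of independent chi-square variables with coefficients bounded uniformly in $L$. With overwhelming probability that sum exceeds its mean by at most $L^d$. So each sum in (\ref{tube}) is at most
\[
CL^d\Big(1+\int_{[-\pi,\pi]^d}f(k)\,(|k|+1/\ell)^{-4}dk\Big).
\]
The hypothesis $N(4-d)\le2d$ forces $d\ge2$. For $d=2$, $3$, $4$ and $d\ge5$ respectively, the integral with $f=1$ is at most a constant times $\ell^2$, $\ell$, $\ln\ell$ and $1$. For the increments the corresponding bounds are $|z|^2\ln(e\ell/|z|)$, $|z|$, $\ln(e|z|)$ and $1$. Since $N\le2$ if $d=2$ and $N\le6$ if $d=3$, these imply (\ref{tube}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{The signal at one site.} Under $\PP^*$, given $(F,W)$, the field $V_x(u_x+r)$ is Gaussian with mean
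\begin{equation}\label{regress}
\bar V_x(r)=-\nabla R(r)\cdot F_x+(\nabla^2R(r),W_x)
\end{equation}
and with a covariance $R^\circ$ satisfying $0\le R^\circ\le R$ as operators on $L^2(\RR^N)$. Put
\[
g_x(r)=V_x(r)^2-R(0),\qquad\beta_x=1+|F_x|^2+\|W_x\|^2.
\]
The conditional mean of $g_x(u_x+r)$ is $\bar g_x(r)=\bar V_x(r)^2-|\nabla R(r)|^2-\|\nabla^2R(r)\|^2$, so
\begin{equation}\label{tail}
|\bar g_x(r)|\le C\beta_x(1+|r|)^{-2N-2}.
\end{equation}
Its conditional covariance kernel is $2R^\circ(r,r')^2+4\bar V_x(r)R^\circ(r,r')\bar V_x(r')$. By the Schur product theorem the first term is dominated by $2R(r-r')^2$. The covariance therefore has operator norm at most $C\beta_x$. We also have
\[
\eta_x:=\int\bar g_x(r)\,dr=c_1(|F_x|^2-N)+c_2(\|W_x\|^2-n),\qquad c_1,c_2>0.
\]
Indeed, the cross term is odd in $r$. By the spectral representation, both $\int(\nabla^2R,M)^2dr$ and $\|M\|^2=\av{(W_x,M)^2}$ are positive multiples of the average of $(e\otimes e,M)^2$ over unit vectors $e$.

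The weight $\omega$ biases $\eta_x$ upwards. Let $\lambda>0$ be small, and let $\theta_x=(1+2\lambda c_2)^{-1/2}$ on a set $S$ and $\theta_x=1$ elsewhere. Rescaling the Gaussian integrals, and then applying Lemma~\ref{L1} to the sites of $S$ one at a time, gives
\[
\av{e^{-\lambda\sum_S\eta_x}}^*=e^{O(\lambda^2)|S|}\,\frac{Z_\theta(\Lambda)}{Z}\le\exp\big(|S|\,[-\lambda c_2N+O(\lambda^2)+O(t)]\big).
\]
The implied constants depend only on $d,N,R$. Choosing first $\lambda$ and then $t_0$ small makes this at most $e^{-2\lambda c_0|S|}$, with $c_0=c_2N/4$.

Next, expanding the product and using (\ref{Oa}), we have for any $f\ge0$
\begin{equation}\label{mom}
\Big\langle\prod_{x\in S}\big(1+f(\beta_x)\big)\Big\rangle^*\le\Big(1+C\av{(1+\|W_x\|)^Nf(\beta_x)}\Big)^{|S|}.
\end{equation}
Apply this with $1+f=e^{\beta/4}$ and with $1+f=\exp(\frac14\beta\mathbf 1_{\beta>K})$. By Markov's inequality there is $C_0$, and for each $\delta>0$ there is $K$, such that for every $S$ each of the conditions
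\begin{equation}\label{good}
\frac1{|S|}\sum_S\eta_x\ge c_0,\qquad\frac1{|S|}\sum_S\beta_x\le C_0,\qquad\frac1{|S|}\sum_S\beta_x\mathbf 1_{\beta_x>K}\le\delta
\end{equation}
fails with $\PP^*$-probability at most $e^{-c_\delta|S|}$, where $c_\delta>0$.

\emph{The test.} Take $\ell=m^2$ with $m$ a large integer. Place $N_b=\lfloor L/\ell\rfloor^d$ disjoint cubic \emph{blocks} of side $\ell$ in $\Lambda$, and divide each into \emph{cells} of side $m$. If several cells violate the same condition in (\ref{good}), so does their union. The probability that at least $N_b/100$ blocks contain a cell violating a given condition is thus at most
\[
2^{N_b}\big(m^de^{-c_\delta m^d}\big)^{N_b/100}\le e^{-N_b}
\]
for large $m$.

For $x,y$ in different cells of one block, let $r_{xy}$ be the distance between the centres of the two cells, and put $\kappa_{xy}=s(r_{xy})^{-N}$. For all other pairs put $\kappa_{xy}=0$; such pairs are omitted from the sums below. For $x$ in a block, $\sum_y\kappa_{xy}$ is of the order of $\sum_{j\le m/2}(j\ln(em/j))^{-1}$. The sum over one block is therefore
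\[
\cK=\sum_{x,y}\kappa_{xy}\asymp\ell^d\ln\ln\ell.
\]
Let $J\ge1$ be a large constant. Let $\chi_{xy}(r,r')$ be the indicator of the conditions $|r|,|r'|\le2Js(\ell)$ and $|r-r'|\le3Js(r_{xy})$. For a configuration $v$ and a block, define
\[
X=\sum_{x,y\in\,\text{block}}\kappa_{xy}\iint g_x(v_x+r)\,g_y(v_y+r')\,\chi_{xy}(r,r')\,dr\,dr'.
\]
The block \emph{responds} to $v$ if $X\ge c_0^2\cK/4$. Let $\cE$ be the event that, for some $v\in\cV$, at least half of the blocks respond.

\emph{The mean of $X$ under $\PP^*$.} Take $v$ from Lemma~\ref{L4}; it is determined by $F$. Call a pair $(x,y)$ \emph{regular} if $|\tilde u_x|,|\tilde u_y|\le Js(\ell)$ and $|\tilde u_x-\tilde u_y|\le Js(r_{xy})$. Since $|x-y|\le2r_{xy}$, we have $s(|x-y|)\le Cs(r_{xy})$. Chebyshev's inequality and (\ref{tube}) give, summing over all blocks,
\[
\sum_{\text{irregular}}\kappa_{xy}\le\frac{CL^d}{J^2}\sum_{1\le|z|\le\ell}s(|z|)^{-N}\le\frac{CN_b\cK}{J^2}.
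\]
With overwhelming probability, then, at least $96\%$ of the blocks are \emph{good}: all their cells satisfy (\ref{good}), and their irregular pairs have total weight at most $C\cK/J^2$.

Consider a good block and condition on $(F,W)$. The double integral in $X$ has mean
\[
\iint\bar g_x(r-\tilde u_x)\,\bar g_y(r'-\tilde u_y)\,\chi_{xy}(r,r')\,dr\,dr'.
\]
By (\ref{tail}) this differs from $\eta_x\eta_y$ by at most $C\beta_x\beta_y$. For a regular pair the error is at most $C\beta_x\beta_y/J$, because $\chi_{xy}=1$ whenever $|r-\tilde u_x|,|r'-\tilde u_y|\le J$. As $\kappa$ is constant on pairs of cells, (\ref{good}) yields
\[
\sum\kappa_{xy}\eta_x\eta_y\ge c_0^2\cK,\qquad\sum\kappa_{xy}\beta_x\beta_y\le C_0^2\cK,\qquad
\sum_{\text{irregular}}\kappa_{xy}\beta_x\beta_y\le\Big(2C_0\delta+\frac{CK^2}{J^2}\Big)\cK.
\]
Choose $\delta$ small, then the corresponding $K$, and then $J$ large, all independently of $\ell$. The conditional mean of $X$ is then at least $c_0^2\cK/2$.

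\emph{The variance of $X$.} Write each $g_x$ as its conditional mean plus a centred part. The centred parts are independent, so the resulting terms of $X$ are orthogonal when they involve different sets of sites. The covariance bound $C\beta_x$ and (\ref{tail}) give
\[
\Var(X\mid F,W)\le C\sum_{x,y}\beta_x\beta_y\kappa_{xy}^2\|\chi_{xy}\|_2^2+C\sum_x\beta_x\Big(\sum_y\beta_y\kappa_{xy}\sup_{r'}\|\chi_{xy}(\cdot,r')\|_2\Big)^2.
\]
Now $s(\ell)^N=\ell^d$. With constants depending on $J$, we have $\|\chi_{xy}\|_2^2\le C\ell^d/\kappa_{xy}$ and $\|\chi_{xy}(\cdot,r')\|_2^2\le C/\kappa_{xy}$. By Cauchy--Schwarz, $\big(\sum_y\beta_y\kappa_{xy}^{1/2}\big)^2\le C_0\ell^d\sum_y\beta_y\kappa_{xy}$. In a good block the variance is therefore at most
\[
C\ell^d\cK\le C\cK^2/\ln\ln\ell.
\]
A good block thus responds with conditional probability at least $1-p$, where $p=C/\ln\ln\ell$. The blocks are conditionally independent, so for large $\ell$ the event $\cE$ is overwhelming under $\PP^*$.

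Under $\PP$, for fixed $v$, the statistic $X$ has mean zero. Its variance obeys the same bound, only the first sum being present, with $\beta\equiv1$. So the blocks respond independently, each with probability at most $p$. Hence
\[
\PP(\cE)\le|\cV|\,2^{N_b}p^{N_b/2}\le\big(2e^C\sqrt p\,\big)^{N_b}\le e^{-N_b}
\]
for large $\ell$, and (\ref{test}) completes the proof.
\end{proof}

For the two-scale covariance a linear test is enough.

\begin{proof}[Proof of Theorem \ref{T3}]
Here $C$ depends only on $N$, and $C_t$ also on $t$. For $R=R_b$, the matrix $W_x$ is a fixed Gaussian matrix multiplied by $\sqrt{(1+b^{-2})/2}\in[2^{-1/2},1]$. Lemmas~\ref{L1} and~\ref{L2} involve only the law of $W_x$, so they hold uniformly in $b\ge1$. By (\ref{mom}), $\sum_x\beta_x\le CL^3$ with overwhelming $\PP^*$-probability for $t\le t_1$.

Take $b=\ell$. Define $v$ as in the admissible case of Lemma~\ref{L4}, but rounding to integers. The same counting gives a set $\cV$ of size at most $\exp(C_tL^3\ell^{-3}\ln\ell)$ which contains $v$ with overwhelming probability. If $u^>$ is the part of $u$ with $|k|>1/\ell$, then $|\tilde u-u^>|^2\le C(L/\ell)^3$.

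Let $X(v)=\sum_xV_x(v_x)$, and let $\cE$ be the event that $X(v)\ge L^3$ for some $v\in\cV$. Under $\PP$ each $X(v)$ is centred Gaussian with variance at most $L^3\ell^2$. Therefore
\[
\PP(\cE)\le\exp\Big(C_tL^3\ell^{-3}\ln\ell-\tfrac12L^3\ell^{-2}\Big),
\]
which is exponentially small in $L^3$ once $\ell$ is large.

Under $\PP^*$, given $(F,W)$, the variable $X(v)$ is Gaussian with variance at most $L^3\ell^2$. Let $\psi(r)=re^{-|r|^2/2\ell^2}$, acting on each site separately. By (\ref{regress}) the conditional mean of $X(v)$ is at least
\[
-\tfrac12\,\psi(\tilde u)\cdot F-C\sum_x\beta_x.
\]
The map $\psi$ is $1$-Lipschitz, and $|\psi(r)-r|\le|r|^3/\ell^2$. Each $u^>_x$ is Gaussian with variance at most $C_t\ell$, so $\av{|\psi(u^>)-u^>|^2}^*\le C_tL^3/\ell$. The norm $|\psi(u^>)-u^>|$ is a Lipschitz function of $F$ with a constant independent of $L$. For large $\ell$, Gaussian concentration thus gives $|\psi(\tilde u)-u^>|\le L^{3/2}$ with overwhelming probability.

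Since $\hat A\le13t$, we also have with overwhelming probability
\[
-u^>\cdot F=\sum_{|k|>1/\ell}\frac{|\hat F(k)|^2}{\hat A(k)}\ge\frac{L^3}{26t}.
\]
The conditional mean of $X(v)$ is then at least $L^3(1/(52t)-C)\ge2L^3$, provided $t_1$ is small. Hence $\cE$ is overwhelming under $\PP^*$, and (\ref{test}) applies.
\end{proof}

\bigskip
To summarise, for strong pinning and $\mu=t/L^2$ the determinant formula (\ref{mean}) gives the complexity of a typical sample exactly when $N(4-d)>2d$. In that range it gives the number of stationary points itself, up to a factor tending to one.

This also clarifies the role of dimensional reduction, which is usually obtained by discarding the modulus of the determinant. Its roughness exponent $(4-d)/2$ is wrong for ground states, whose height is at most of order $L^{(4-d)/4}$ in the closely related setting of \cite{DEHP}. Theorem~\ref{T1} retains the modulus and shows that, in its range, the Larkin law correctly describes a uniformly chosen metastable state.

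Our threshold $t_0$ is not uniform in $N$, and we have not treated weak pinning. Nor have we determined the quenched complexity when it is smaller than the annealed one, or its limit when $L\to\infty$ is taken before $\mu\to0$.

\begin{thebibliography}{99}
\bibitem{AW} J.-M. Aza\"is, M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Subag} E. Subag, The complexity of spherical $p$-spin models: a second moment approach, Ann. Probab. {\bf 45} (2017) 3385.
\bibitem{LLR} B. Lacroix-A-Chez-Toine, P. Le Doussal, V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.
\bibitem{F05} Y.V. Fyodorov, Counting stationary points of random landscapes as a random matrix problem, Acta Phys. Polon. B {\bf 36} (2005) 2699.
\bibitem{F04} Y.V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, Phys. Rev. Lett. {\bf 92} (2004) 240601.
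\bibitem{FLRT} Y.V. Fyodorov, P. Le Doussal, A. Rosso, C. Texier, Exponential number of equilibria and depinning threshold for a directed polymer in a random potential, Ann. Phys. {\bf 397} (2018) 1.
\bibitem{FLD} Y.V. Fyodorov, P. Le Doussal, Manifolds in high dimensional random landscape: complexity of stationary points and depinning, arXiv:1908.09217.
\bibitem{BBM} G. Ben Arous, P. Bourgade, B. McKenna, Landscape complexity beyond invariance and the elastic manifold, arXiv:2105.05051.
\bibitem{PS} G. Parisi, N. Sourlas, Random magnetic fields, supersymmetry, and negative dimensions, Phys. Rev. Lett. {\bf 43} (1979) 744.
\bibitem{BL} R. Bundschuh, M. L\"assig, Delocalization transitions of semi-flexible manifolds, arXiv:cond-mat/9902233.
\bibitem{IS} J.Z. Imbrie, T. Spencer, Diffusion of directed polymers in a random environment, J. Stat. Phys. {\bf 52} (1988) 609.
\bibitem{Bol} E. Bolthausen, A note on the diffusion of directed polymers in a random environment, Commun. Math. Phys. {\bf 123} (1989) 529.
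\bibitem{GS} L. Gass, M. Stecconi, The number of critical points of a Gaussian field: finiteness of moments, arXiv:2305.17586.
\bibitem{GLT} G. Giacomin, H. Lacoin, F.L. Toninelli, Marginal relevance of disorder for pinning models, Commun. Pure Appl. Math. {\bf 63} (2010) 233.
\bibitem{Lacoin} H. Lacoin, New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$, arXiv:0901.0699.
\bibitem{DEHP} B. Dembin, D. Elboim, D. Hadas, R. Peled, Minimal surfaces in random environment, arXiv:2401.06768.
\end{thebibliography}

\end{document}
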